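# Sharper Bounds for the Hoffman-Karp Algorithm and Its Randomized Variant on Simple Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hoffman-Karp algorithm solves a stopping *simple stochastic game* (SSG) by repeatedly switching every position at which the player MAX can improve. Its randomized variant switches a uniformly random subset of these positions. For games with $n$ MAX-positions, each of outdegree two, Tripathi, Valkanova, and Kumar bounded the number of iterations by $O(2^n/n)$ and $O(2^{0.78n})$, respectively. We lower the second bound to $O(1.384^n)=O(2^{0.469n})$, both in expectation and with probability $1-2^{-2^{\Omega(n)}}$. The algorithm is unchanged, and the game may contain ties. We also construct stopping SSGs with $n$ MAX-positions, and exponentially many other positions, on which the deterministic algorithm takes $2^{\lceil n/2\rceil}-1$ iterations. Hence, as a function of $n$, the worst case of the randomized variant is exponentially smaller than that of the deterministic algorithm.

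*Keywords:* stochastic games, strategy improvement, randomized algorithms, entropy, lower bounds

## 1. Introduction

Simple stochastic games are a turn-based special case of Shapley's stochastic games [Sha53]. Two players, MAX and MIN, move a token through a directed multigraph in which some moves are left to chance. When the token arrives at a sink, MIN pays MAX the amount written there. Condon [Con92] placed the problem of deciding whether the value of such a game exceeds $1/2$ in NP $\cap$ coNP. Ludwig [Lud95] gave a subexponential randomized algorithm, and Soleymani and Farina [SF26] have recently given a quasipolynomial one.

The classical method for solving these games is *strategy improvement*, and its convergence time is still poorly understood. The Hoffman-Karp algorithm [HK66] switches all improvable MAX-positions in each iteration. Let $n$ be the number of MAX-positions. Extending the work of Mansour and Singh [MS99] on Markov decision processes (MDPs), Tripathi, Valkanova, and Kumar [TVK11] proved that this algorithm needs $O(2^n/n)$ iterations. They also proved that a variant which switches a random subset of the improvable positions needs $O(2^{0.78n})$, or about $1.7172^n$, iterations with high probability.

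For MDPs, Hollanders et al. [HGDJ14] sharpened the first bound to $(2+o(1))2^n/n$. We know of no published improvement of the second. Smaller bases have been obtained for other switching rules on two-action MDPs: $1.6479$ for batch switching [KMG16], and $1.6001$ for a randomized form of it [TK19].

Exponential lower bounds for the rule that switches all positions are due to Friedmann [Fri09] for parity games and to Fearnley [Fea10] for MDPs. Their instances have polynomial size, but the exponents are small. Schurr and Szabó [SS05] obtained $\Omega(2^{n/2})$ for acyclic unique sink orientations, and Gerencsér et al. [GHDJ17] obtained $\Omega(1.4269^n)$ for order-regular matrices. Both models are relaxations, so these two bounds do not by themselves apply to games.

This paper proves two results about stopping SSGs. First, the randomized variant of [TVK11] needs only $O(1.384^n)$ iterations (Theorem 3.7), although the hidden constant is large. Second, the Schurr-Szabó sequence is the run of the Hoffman-Karp algorithm on an actual SSG (Theorem 3.11). Since $1.384<\sqrt2$, the two algorithms are exponentially separated in the worst case. The games in the second result have size exponential in $n$, so the separation concerns the parameter $n$ and not the input length. We do not improve the upper bound $O(2^n/n)$ for the deterministic algorithm.

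As in [MS99, TVK11], our upper bound counts the strategies that the algorithm passes over. We count them with weights and over many iterations at once, and we include the contribution of exponentially unlikely runs. The tools are down-compression, familiar from extremal set theory [Fra83], a coordinatewise entropy estimate in the manner of Wyner and Ziv [WZ73], and a change of measure.

## 2. Preliminaries

We use the game model of [TVK11].

**Definition 2.1 (stopping SSGs).** *A SSG is a directed multigraph whose vertices are MAX-positions, MIN-positions, AVE-positions, and sinks. Each position has two outgoing edges. The edges leaving an AVE-position carry rational probabilities that sum to one, and each sink carries a rational payoff in $[0,1]$. A strategy of a player selects one edge at each of that player's positions. The game is* stopping *if, from every position and under every pair of strategies, the token reaches a sink with probability one.*

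All games in this paper are stopping. We number the MAX-positions $1,\dots,n$ and identify MAX-strategies with points of $\{0,1\}^n$. The word *strategy* will mean MAX-strategy. Exchanging the players and replacing each payoff $p$ by $1-p$ allows one to take $n=\min\{|V_{\rm MAX}|,|V_{\rm MIN}|\}$, as in [TVK11].

Let $v_\sigma$ be the vector of expected payoffs, indexed by the starting vertex, when MAX uses $\sigma$ and MIN uses a best response. We write $v\preceq v'$ for the componentwise order, and $v\prec v'$ if in addition $v\ne v'$.

**Definition 2.2 (switchable and tied positions).** *A MAX-position is* switchable *for $\sigma$ if the edge not selected by $\sigma$ leads to a strictly larger entry of $v_\sigma$ than the selected edge. It is* tied *if the two entries are equal. The sets of switchable and tied positions are denoted by $S_\sigma$ and $U_\sigma$.*

### 2.1. Comparison of Strategies

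The following statements are Lemmas 2.18, 3.5, and 3.7 of [TVK11]. The first of these is applied to the game in which MAX's choices are fixed.

**Fact 2.3.** *Let $\sigma$ and $\sigma'$ be strategies in a stopping SSG.*

1. *The vector $v_\sigma$ is the unique vector with entries in $[0,1]$ that equals the payoff at each sink, the value of the selected successor at each MAX-position, the smaller successor value at each MIN-position, and the expected successor value at each AVE-position.*
2. *If $\sigma'$ is obtained from $\sigma$ by switching a nonempty subset of $S_\sigma$, then $v_\sigma\prec v_{\sigma'}$.*
3. *If $\sigma'$ agrees with $\sigma$ on $S_\sigma$, then $v_{\sigma'}\preceq v_\sigma$.*

By part 1, switching tied positions changes none of $v_\sigma$, $S_\sigma$, and $U_\sigma$. The next definition therefore partitions the strategies.

**Definition 2.4 (classes).** *The* class *of $\sigma$ consists of the strategies obtained from $\sigma$ by switching a subset of $U_\sigma$. For a class $C$, we write $v_C$, $S_C$, and $U_C$ for the objects common to its members.*

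### 2.2. Entropy

Logarithms are to base 2 unless indicated otherwise. We write $H$ for entropy, $h$ for the binary entropy function, and $D(\cdot\|\cdot)$ for relative entropy. We use the chain rule and the log-sum inequality, and the facts that conditioning does not increase $H$, a stochastic map does not increase $D$, and a doubly stochastic map does not decrease $H$ (see [CT06]).

For a distribution $\mu$ on strategies, let $\hat\mu$ be the induced distribution on classes. Table 1 defines four quantities associated with $\mu$. Since a class $C$ has $2^{|U_C|}$ members,

$$0\le x(\mu)-y(\mu)\le u(\mu),\qquad 0\le x(\mu)\le 1. \tag{1}$$

| Notation | Meaning |
|---|---|
| $x(\mu)$ | $H(\mu)/n$ |
| $y(\mu)$ | $H(\hat\mu)/n$ |
| $s(\mu)$ | the expected size of $S_\sigma$ under $\mu$, divided by $n$ |
| $u(\mu)$ | the expected size of $U_\sigma$ under $\mu$, divided by $n$ |

Table 1: Statistics of a distribution on strategies

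## 3. Results

We study the following two algorithms from [HK66, TVK11]. Each starts from an arbitrary strategy $\sigma$, and each is correct because a strategy without switchable positions is optimal.

> **Algorithm 1 (Hoffman-Karp).** While $S_\sigma\neq\emptyset$, switch every position of $S_\sigma$ and compute a best response of MIN to the new strategy.

> **Algorithm 2 (randomized variant).** While $S_\sigma\neq\emptyset$, switch a uniformly random subset of $S_\sigma$ and compute a best response of MIN to the new strategy.

Algorithm 2 is a Markov chain on $\{0,1\}^n$. We denote its transition matrix by $M$, with optimal strategies absorbing.

Section 3.1 shows that one step of this chain increases entropy unless the entropy is already large compared with the number of switchable positions. Section 3.2 shows that large entropy forces the algorithm to pass over many classes, and derives the upper bound. Section 3.3 proves the lower bound for Algorithm 1.

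### 3.1. Some Properties of Classes and Distributions

Our first lemma assigns disjoint families of sets to distinct classes. It extends the observation in [TVK11] that switchable sets do not repeat.

**Lemma 3.1.** *The families $\{R: S_C\subseteq R\subseteq S_C\cup U_C\}$, one for each class $C$, are pairwise disjoint. Consequently, for every $\lambda>0$,*

$$\sum_C\lambda^{|S_C|}(1+\lambda)^{|U_C|}\le(1+\lambda)^n.$$

**Proof.** Suppose that $R$ belongs to the families of both $\sigma$ and $\rho$. Then $S_\sigma\subseteq S_\rho\cup U_\rho$. Let $\rho'$ agree with $\sigma$ on $S_\sigma$ and with $\rho$ elsewhere. We obtain $\rho'$ from $\rho$ by switching some tied positions and then some switchable ones, so $v_\rho\preceq v_{\rho'}$. Fact 2.3(3) gives $v_{\rho'}\preceq v_\sigma$. By symmetry, $v_\rho=v_\sigma$.

It follows that $U_\rho=U_\sigma$ and $S_\rho=R\setminus U_\rho=S_\sigma$. Among the positions that are not tied, both strategies select the worse edge exactly on this common switchable set. Hence they lie in the same class. The inequality follows by summing $\lambda^{|R|}$ over all the families. □ (Lemma 3.1)

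Let $f$ be a nonnegative function on a Boolean cube. To *sort $f$ in direction $k$*, consider each pair of points that differ only in coordinate $k$, and place the larger of their two values at the point whose $k$th coordinate is $0$. Let $f^*$ be the result of sorting in every direction, in increasing order. Lemma 3.2 collects the properties of this operation.

**Lemma 3.2.** *Let $f,g,f_1,\dots,f_m$ be nonnegative functions on the same cube.*

1. *The function $f^*$ is a rearrangement of $f$ and is nonincreasing in every coordinate.*
2. *If the support of $f$ lies in that of $g$, then $\sum f^*\log(f^*/g^*)\le\sum f\log(f/g)$.*
3. *There is a doubly stochastic map that sends $\sum_j f_j^*$ to $\sum_j f_j$.*

**Proof.** Since max and min are monotone, sorting in one direction preserves monotonicity in the others. This gives part 1. For the other parts it suffices to treat a single direction.

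On each pair of points, putting $f$ and $g$ in the same order preserves the support condition, leaves $\sum f\log f$ unchanged, and does not decrease $\sum f\log g$. This gives part 2.

For part 3, fix a pair of points. Let $a$ be the sum over $j$ of the larger value of $f_j$ on this pair, and let $b$ be the sum of the smaller values. The two values of $\sum_j f_j$ lie in $[b,a]$ and add up to $a+b$. They therefore form a convex combination of $(a,b)$ and $(b,a)$. □ (Lemma 3.2)

We shall compare the fair coins of Algorithm 2 with coins of bias $q$. Define

$$\alpha=\log_3\frac{3}{3-2q},\qquad \beta=\alpha+q\log\frac{3-2q}{2q},\qquad d=1-h(q).$$

Table 2 lists the four biases that we use, with rounded values of these quantities.

| $i$ | $q_i$ | $\alpha_i$ | $\beta_i$ | $d_i$ |
|---|---|---|---|---|
| 0 | 0.5 | 0.369070 | 0.869070 | 0 |
| 1 | 0.504 | 0.372718 | 0.868010 | 0.0000462 |
| 2 | 0.51 | 0.378218 | 0.866253 | 0.0002886 |
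| 3 | 0.516 | 0.383752 | 0.864296 | 0.0007388 |

Table 2: The four biases

Lemma 3.3 is the one-coordinate form of our entropy estimate.

**Lemma 3.3.** *For each row of Table 2, the function $G(p)=h(qp)-\alpha h(p)-\beta p$ satisfies $0\le G(p)\le0.14$ on $[0,1]$.*

**Proof.** We have $h'(p)=\log((1-p)/p)$ and $h(p)-ph'(p)=-\log(1-p)$. The definitions of $\alpha$ and $\beta$ then give $G(2/3)=G'(2/3)=0$. Also $G(0)=0$, and

$$G''(p)=\frac{\alpha-q+q(1-\alpha)p}{p(1-p)(1-qp)\ln2}.$$

The numerator is increasing in $p$, negative at $0$, and positive at $2/3$. Thus $G$ is concave on $[0,p_0]$ and convex on $[p_0,1]$ for some $p_0<2/3$. It is nonnegative on the convex part by tangency at $2/3$. It is nonnegative on the concave part because it is nonnegative at both ends.

On $[2/3,1]$, convexity gives $G\le G(1)\le1-\beta<0.14$. The second derivative of $G-(q-\alpha)h$ has numerator $q(1-q)p\ge0$ over the same denominator. This function is therefore convex, and it is nonpositive at $0$ and at $2/3$. Hence $G\le q-\alpha<0.14$ on $[0,2/3]$. □ (Lemma 3.3)

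In the next lemma, $\nu$ is the true distribution of the current strategy. The distribution $\mu$ describes a part of it that may be very unlikely, with $D(\mu\|\nu)$ measuring how unlikely. The lemma advances both by one iteration.

**Lemma 3.4.** *Fix a row of Table 2. For all distributions $\mu,\nu$ on strategies with $D(\mu\|\nu)<\infty$, there is a distribution $\mu'$ such that*

$$D(\mu'\|\nu M)\le D(\mu\|\nu)+n\,d\,s(\mu), \tag{2}$$

$$x(\mu')\ge x(\mu)+\beta s(\mu)-(1-\alpha)y(\mu)-0.14\,u(\mu). \tag{3}$$

**Proof.** Regard the restrictions of $\mu$ and $\nu$ to a class $C$ as functions $\mu_C$ and $\nu_C$ on $\{0,1\}^{U_C}$. Write $\nu M=\sum_C f_C$, where $f_C$ is the contribution of the strategies in $C$. The function $f_C$ is the product of three factors: the uniform distribution on the coordinates in $S_C$, the function $\nu_C$ on $U_C$, and a point mass on the remaining coordinates.

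Sorting acts on these factors separately. Thus $f_C^*$ is the product of the uniform distribution on $S_C$, the function $\nu_C^*$, and the point mass at zero. Define $g_C$ as the product of independent bits on $S_C$, each equal to $1$ with probability $q$, the function $\mu_C^*$, and the point mass at zero. Then $g=\sum_C g_C$ is a probability distribution.

By Lemma 3.2(3), some doubly stochastic map sends $\sum_C f_C^*$ to $\nu M$. Let $\mu'$ be the image of $g$ under this map. The log-sum inequality and Lemma 3.2(2) give

$$
\begin{aligned}
D(\mu'\|\nu M)&\le\sum_C\sum g_C\log\frac{g_C}{f_C^*}\\
&=\sum_C\Big(\hat\mu(C)\,|S_C|\,d+\sum\mu_C^*\log\frac{\mu_C^*}{\nu_C^*}\Big)\le n\,d\,s(\mu)+D(\mu\|\nu).
\end{aligned}
$$

This proves (2). Since $H(\mu')\ge H(g)$, it remains to bound $H(g)$ from below.

We generate a point $Z$ with distribution $g$, together with an auxiliary point $W$. First draw $C$ from $\hat\mu$. Then, for $k=1,\dots,n$, choose $W_k$ as follows.

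- If $k\in S_C$, set $W_k=1$.
- If $k\notin S_C\cup U_C$, set $W_k=0$.
- If $k\in U_C$, let $\theta_k$ be the probability under $\mu_C^*/\hat\mu(C)$ that coordinate $k$ is $1$, given that the earlier coordinates in $U_C$ agree with $Z$. Set $W_k=1$ with probability $\theta_k/q$. This is possible because Lemma 3.2(1) gives $\theta_k\le1/2\le q$.

After choosing $W_k$, set $Z_k=W_k\xi_k$, where $\xi_k$ is a fresh bit equal to $1$ with probability $q$. Then $Z$ has distribution $g$. Viewed as a set, $W$ lies between $S_C$ and $S_C\cup U_C$, so it determines $C$ by Lemma 3.1.

Let $p_k=\Pr[W_k=1\mid W_{<k},Z_{<k}]$. By Lemma 3.3,

$$H(Z)\ge\sum_kH(Z_k\mid W_{<k},Z_{<k})=\sum_k\mathbb E\,h(qp_k)\ge\alpha\sum_k\mathbb E\,h(p_k)+\beta\,\mathbb E|W|. \tag{4}$$

We expand $H(W,Z)$ by the chain rule in two ways, the second time revealing $C$ first:

$$\sum_k\mathbb E\,h(p_k)+h(q)\,\mathbb E|W|=H(\hat\mu)+\mathbb E\sum_{k\in U_C}h(\theta_k/q)+h(q)\,\mathbb E|W|.$$

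Moreover, $\mathbb E|W|=n\,s(\mu)+\mathbb E\sum_{k\in U_C}\theta_k/q$. Substituting both identities in (4), we obtain

$$H(Z)\ge\alpha H(\hat\mu)+\beta n\,s(\mu)+\mathbb E\sum_{k\in U_C}\big(\alpha h(\theta_k/q)+\beta\theta_k/q\big).$$

Each summand equals $h(\theta_k)-G(\theta_k/q)$, which is at least $h(\theta_k)-0.14$. Finally, $\mu_C^*$ is a rearrangement of $\mu_C$, so the chain rule gives

$$\mathbb E\sum_{k\in U_C}h(\theta_k)=H(\mu)-H(\hat\mu).$$

Inequality (3) follows. □ (Lemma 3.4)

### 3.2. An Improved Analysis of the Randomized Variant

We apply Lemma 3.4 repeatedly, choosing the bias according to the entropy reached so far. With $q=1/2$ throughout, the argument below would give any base greater than $1+2/(3\sqrt3)=1.3849\ldots$. The other three biases take it below this value.

Table 3 gives the remaining parameters. Its entries $I_i,\eta_i,c_i,\lambda_i$ are exact, and the last three columns are rounded. Put $r_i=\log(1/\lambda_i)/c_i$. Let $\varphi$ be the continuous function on $[0,1]$ with $\varphi(0)=0$ and slope $\eta_i$ on $I_i$. It is convex, with

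$$\varphi(0.36)=0,\qquad\varphi(0.37)=0.00025,\qquad\varphi(0.38)=0.00075,\qquad\varphi(1)=0.06275.$$

Define $\Psi_i(x)=\log(1+\lambda_i)+(r_i-1)x+\varphi(x)$. In every row, $\Psi_i$ is increasing on $I_i$, so its supremum there is its value at the right endpoint.

| $i$ | $I_i$ | $\eta_i$ | $c_i$ | $\lambda_i$ | $\log(1+\lambda_i)$ | $r_i$ | $\sup_{I_i}\Psi_i$ |
|---|---|---|---|---|---|---|---|
| 0 | $[0,0.36)$ | 0 | 1.3774 | 0.354 | 0.437228 | 1.087686 | 0.468795 |
| 1 | $[0.36,0.37)$ | 0.025 | 1.3808 | 0.366 | 0.449957 | 1.050177 | 0.468773 |
| 2 | $[0.37,0.38)$ | 0.05 | 1.3838 | 0.38 | 0.464668 | 1.008765 | 0.468749 |
| 3 | $[0.38,1]$ | 0.1 | 1.3905 | 0.42 | 0.505891 | 0.900064 | 0.468705 |

Table 3: Parameters of the analysis

With the convention $d_0/\eta_0=0$, the two tables show that in every row

$$\beta_i-d_i/\eta_i\ge(1-\alpha_i)c_i,\qquad 1-\alpha_i\ge0.616, \tag{5}$$

$$0.9\le r_i\le1.09,\qquad\log(1+\lambda_i)\ge0.43,\qquad\sup_{I_i}\Psi_i\le0.4688. \tag{6}$$

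Set $t_0=2\cdot10^5$ and $\gamma=0.46882$. Lemma 3.5 says that within $t_0$ iterations, some part of the distribution of the current strategy is spread over many classes, relative to its probability and to the sizes of their switchable sets.

**Lemma 3.5.** *Start Algorithm 2 at any strategy, and let $\nu_t$ be the distribution after $t$ steps of $M$. There are $t\le t_0$, $i\in\{0,1,2,3\}$, and a distribution $\mu$ such that*

$$\tfrac1nD(\mu\|\nu_t)+(1-u(\mu))\log(1+\lambda_i)+s(\mu)\log(1/\lambda_i)-y(\mu)\le\gamma. \tag{7}$$

**Proof.** We construct $\mu_0,\mu_1,\dots$, maintaining the invariant

$$\tfrac1nD(\mu_t\|\nu_t)\le\varphi(x(\mu_t)).$$

It holds for $\mu_0=\nu_0$. Given $\mu_t$, write $x,y,s,u$ for its statistics, and choose $i$ with $x\in I_i$. Let $\varepsilon=10^{-5}$.

**Case 1: $c_is\ge y+0.23u+\varepsilon$.** Obtain $\mu_{t+1}$ from Lemma 3.4 with bias $q_i$, and put $x'=x(\mu_{t+1})$. Since $0.14\le0.23\cdot0.616$, inequalities (3) and (5) give

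$$x'-x\ge\frac{d_i}{\eta_i}s+(1-\alpha_i)(c_is-y-0.23u)\ge\frac{d_i}{\eta_i}s+0.6\varepsilon.$$

In particular, $d_is\le\eta_i(x'-x)$. By (2) and the convexity of $\varphi$,

$$\tfrac1nD(\mu_{t+1}\|\nu_{t+1})\le\varphi(x)+\eta_i(x'-x)\le\varphi(x').$$

The invariant is therefore preserved.

**Case 2: $c_is<y+0.23u+\varepsilon$.** The left side of (7), for $\mu=\mu_t$, is at most

$$\varphi(x)+\log(1+\lambda_i)+(r_i-1)y+\big(0.23r_i-\log(1+\lambda_i)\big)u+r_i\varepsilon.$$

By (1) and $r_i\ge0.9$, we have $(r_i-1)y\le(r_i-1)x+0.1u$. By (6), the expression is then at most

$$\Psi_i(x)+(0.1+0.23\cdot1.09-0.43)u+1.09\varepsilon\le0.4688+1.09\varepsilon<\gamma.$$

Each occurrence of Case 1 raises $x$ by at least $0.6\varepsilon$, and $x\le1$. Hence Case 2 occurs for some $t\le t_0$. □ (Lemma 3.5)

Order the classes linearly so that the sum of the entries of $v_C$ is nondecreasing. By Fact 2.3(2), an iteration either leaves the strategy unchanged or moves it to a strictly later class. Give each class the weight

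$$w(C)=\sum_{i=0}^3\lambda_i^{|S_C|}(1+\lambda_i)^{|U_C|-n}.$$

By Lemma 3.1, the total weight is at most $4$.

A sequence of iterations *covers* the classes from that of its first strategy to that of its last strategy, inclusive. Lemma 3.6 bounds the covered weight from below.

**Lemma 3.6.** *From any strategy, the expected weight covered by $t_0$ steps of $M$ is at least $2^{-\gamma n}/(1+nt_0)$.*

**Proof.** Take $t$, $i$, and $\mu$ from Lemma 3.5, and write $\nu=\nu_t$. The support of $\hat\mu$ lies in that of $\hat\nu$. For $C$ in the support of $\hat\nu$, let $R(C)=\sum_{C'\ge C}\hat\nu(C')$. Such a class is covered with probability at least $R(C)$. Thus the expected covered weight is at least $\sum_Cw(C)R(C)$. All sums in this proof are over the support of $\hat\nu$.

If $C^+$ follows $C$ in this support, then

$$\frac{\hat\nu(C)}{R(C)}=1-\frac{R(C^+)}{R(C)}\le\ln\frac{R(C)}{R(C^+)}.$$

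Every positive value of $\hat\nu$ is at least $2^{-nt}$. Telescoping, and adding $1$ for the last class, gives $\sum_C\hat\nu(C)/R(C)\le1+nt$.

Jensen's inequality, with $C$ drawn from $\hat\mu$, now yields

$$\log\sum_Cw(C)R(C)\ge\mathbb E\log\frac{w(C)R(C)}{\hat\mu(C)},\qquad\log(1+nt)\ge\mathbb E\log\frac{\hat\nu(C)}{R(C)\hat\mu(C)}.$$

Adding these two inequalities, we get

$$\log\Big((1+nt)\sum_Cw(C)R(C)\Big)\ge\mathbb E\log w(C)+H(\hat\mu)-D(\hat\mu\|\hat\nu).$$

Keep only the $i$th term in $w(C)$, and use $D(\hat\mu\|\hat\nu)\le D(\mu\|\nu)$. By (7), the right side is at least $-\gamma n$. □ (Lemma 3.6)

The upper bound follows because no class is covered often.

**Theorem 3.7.** *On every stopping SSG with $n$ MAX-positions, and from every initial strategy, Algorithm 2 takes $O(1.384^n)$ iterations in expectation. It also takes $O(1.384^n)$ iterations with probability at least $1-2^{-2^{\Omega(n)}}$.*

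**Proof.** Divide the Markov chain into consecutive blocks of $t_0$ steps. Call a block *active* if its first strategy has a switchable position.

Fix a class $C$. At most one block that starts before $C$ covers it. An active block that starts in $C$ leaves $C$ with probability at least $1/2$, and the chain never returns. So the expected number of active blocks that cover $C$ is at most $3$. Summed over all active blocks, the expected covered weight is therefore at most $12$.

By Lemma 3.6, each active block covers expected weight at least $2^{-\gamma n}/(1+nt_0)$, conditional on the past. Hence the expected number of iterations is at most

$$T=12\,t_0(1+nt_0)\,2^{\gamma n}.$$

This bound holds from every strategy. Applying Markov's inequality to successive periods of $\lceil2T\rceil$ iterations shows that more than $k\lceil2T\rceil$ iterations occur with probability at most $2^{-k}$. Take $k=\lceil2^{n/10^5}\rceil$. Then $k\lceil2T\rceil=O(n2^{0.46883n})$, and $0.46883<\log1.384$. □ (Theorem 3.7)

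### 3.3. A Lower Bound for the Hoffman-Karp Algorithm

We first give a sufficient condition for a sequence of strategies to be a run of Algorithm 1 on some SSG.

Let $\sigma_0,\dots,\sigma_m\in\{0,1\}^n$ be a sequence in which consecutive terms are distinct, and put $\sigma_{m+1}=\sigma_m$. A *choice* is a pair $(k,a)$ with $1\le k\le n$ and $a\in\{0,1\}$. An index $i$ *admits* $(k,a)$ if $a\in\{\sigma_i(k),\sigma_{i+1}(k)\}$. It *adopts* $(k,a)$ if $\sigma_i(k)\ne a=\sigma_{i+1}(k)$.

**Definition 3.8 (certified sequences).** *The sequence is* certified *if there are vectors $z_0,\dots,z_m\in\mathbb Q^n$ with the following property. For every index $i$ and every choice $(k,a)$ that $i$ does not adopt, there is a rational probability vector $P_{i,k,a}$ such that*

$$P_{i,k,a}\cdot(z_j-z_i)>z_j(k)-z_i(k)\quad\text{for all }j>i\text{ that admit }(k,a). \tag{8}$$

The definition constrains only later indices. In the proof of Lemma 3.9, the stopping probabilities take care of the earlier ones.

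**Lemma 3.9.** *For every certified sequence $\sigma_0,\dots,\sigma_m$ in $\{0,1\}^n$, there is a stopping SSG with $n$ MAX-positions on which Algorithm 1, started at $\sigma_0$, visits exactly this sequence.*

**Proof.** We shall choose rationals $t_0<\dots<t_m=0$ and $\varepsilon_0,\dots,\varepsilon_m\in(0,1)$; the symbol $t_0$ is local to this proof. Put $\bar z_i=z_i+t_i\mathbf 1$. For each choice $(k,a)$ not adopted by $i$, define the affine function

$$\ell_{i,k,a}(v)=\bar z_i(k)+(1-\varepsilon_i)\,P_{i,k,a}\cdot(v-\bar z_i).$$

Then

$$\ell_{i,k,a}(\bar z_j)-\bar z_j(k)=(1-\varepsilon_i)P_{i,k,a}\cdot(z_j-z_i)-\big(z_j(k)-z_i(k)\big)-\varepsilon_i(t_j-t_i). \tag{9}$$

Proceed for $i=m,m-1,\dots,0$. Once $t_i,\dots,t_m$ are fixed, (8) lets us choose $\varepsilon_i$ so small that (9) is positive for all $j>i$ that admit $(k,a)$. If $i>0$, we then choose $t_{i-1}$ so small that (9) is positive for all $j<i$, whatever values $t_j\le t_{i-1}$ are chosen later. Each step involves finitely many inequalities.

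Let $f_{k,a}$ be the minimum of $\ell_{i,k,a}$ over the indices $i$ that do not adopt $(k,a)$. The index $m$ is always among them. Since (9) vanishes for $j=i$, we have

$$
\begin{aligned}
f_{k,a}(\bar z_j)&=\bar z_j(k)&&\text{if }a=\sigma_j(k),\\
f_{k,a}(\bar z_j)&>\bar z_j(k)&&\text{if }j\text{ adopts }(k,a),\\
f_{k,a}(\bar z_j)&\le\bar z_j(k)&&\text{otherwise.}
\end{aligned}\tag{10}
$$

Write $\ell_{i,k,a}(v)=(1-\varepsilon_i)P_{i,k,a}\cdot v+\varepsilon_ib_{i,k,a}$. Apply one increasing rational affine map to all the numbers $b_{i,k,a}$ and all entries of the $\bar z_j$, so that they lie in $[0,1]$. This preserves (10).

We now build the game. Edge $a$ of MAX-position $k$ leads to a binary tree of MIN-positions, with one leaf for each function $\ell_{i,k,a}$. This leaf is an AVE-position that moves with probability $\varepsilon_i$ to a sink of payoff $b_{i,k,a}$. Otherwise it moves, through a binary tree of AVE-positions, to a MAX-position distributed according to $P_{i,k,a}$. After each visit to a MAX-position, the play ends before the next such visit with probability at least $\min_i\varepsilon_i$. The game is therefore stopping.

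Extend $\bar z_j$ to the other positions by evaluating the trees. By (10) and Fact 2.3(1), the result is $v_{\sigma_j}$. By (10) again, the switchable positions of $\sigma_j$ are exactly those at which $\sigma_j$ and $\sigma_{j+1}$ differ. □ (Lemma 3.9)

Lemma 3.10 doubles the length of a certified sequence at the cost of two coordinates. Up to relabeling, the doubling is that of Schurr and Szabó [SS05], in the form given in [GHDJ17, Construction 1]. What we add is the certificate.

**Lemma 3.10.** *If $\{0,1\}^n$ contains a certified sequence with an even number $L$ of terms, then $\{0,1\}^{n+2}$ contains a certified sequence with $2L$ terms.*

**Proof.** Denote the given sequence by $\sigma_i$, its vectors by $z_i$, and its probability vectors by $P_{i,k,a}$. Let $\delta=\sigma_0\oplus\sigma_{L-1}$. For $0\le i<L$, define

$$\sigma'_i=\begin{cases}(\sigma_i,0,1)&i\text{ even},\\(\sigma_i,1,0)&i\text{ odd},\end{cases}\qquad\sigma'_{L+i}=(\sigma_i\oplus\delta,1,1),$$

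$$z'_i=\big(z_i,\;-Ai-(-1)^i(L-i),\;-Ai\big),\qquad z'_{L+i}=\big(z_i,\;B-Ai,\;B-Ai\big).$$

Consecutive terms of the new sequence are distinct. Choose the integer $A$ so large that, for any $i<j$ in the same half, the first coordinate of $z'_j-z'_i$ exceeds each of its last two coordinates. This condition does not involve $B$. Let $e_k$ denote the $k$th unit vector. We supply the probability vectors in four cases.

**Case 1: an old coordinate $k$ and an index $L+i$.** For the choice $(k,a)$, use $P_{i,k,a\oplus\delta(k)}$. Condition (8) is inherited.

**Case 2: an old coordinate $k$ and an index $i<L$.** The terms $\sigma'_{L-1}$ and $\sigma'_L$ agree on the old coordinates. So each index in the first half admits and adopts the same old choices as before. Use $(1-\varepsilon)P_{i,k,a}+\varepsilon e_{n+2}$. For a sufficiently small rational $\varepsilon>0$, the strict inequalities (8) persist for all $j<L$. With $\varepsilon$ fixed, a sufficiently large integer $B$ makes them hold for all $j\ge L$.

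**Case 3: a new coordinate, with either $a=0$ or an index in the second half.** Use $e_1$. No index in the second half admits a new choice with $a=0$. Hence only pairs of indices in the same half occur in (8), and the choice of $A$ suffices.

**Case 4: a new coordinate, with $a=1$ and $i<L$.** Put $\Delta_j=z'_j(n+1)-z'_j(n+2)$. Then $\Delta_i=-(-1)^i(L-i)$, while $|\Delta_j|<L-i$ for every $j>i$.

If $i$ is even, it adopts $(n+1,1)$, so only $(n+2,1)$ needs a vector. We use $e_{n+1}$, for which (8) reads $\Delta_j>\Delta_i$. If $i$ is odd, it adopts $(n+2,1)$. For $(n+1,1)$ we use $e_{n+2}$, for which (8) reads $\Delta_j<\Delta_i$. Both inequalities hold. □ (Lemma 3.10)

The two lemmas give the lower bound.

**Theorem 3.11.** *For every $n\ge1$, there is a stopping SSG with $n=|V_{\rm MAX}|\le|V_{\rm MIN}|$ on which Algorithm 1, from a suitable initial strategy, takes $2^{\lceil n/2\rceil}-1$ iterations. The number of MIN- and AVE-positions in the construction is exponential in $n$.*

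**Proof.** The sequence $(0),(1)$ in $\{0,1\}$ is certified, since (8) is vacuous for it. For odd $n$, Lemma 3.10 gives a certified sequence with $2^{(n+1)/2}$ terms, and Lemma 3.9 turns it into a game. For even $n$, take the game for $n-1$ and add a MAX-position whose two edges lead to the same sink. If necessary, add MIN-positions of the same kind to ensure $|V_{\rm MIN}|\ge n$. □ (Theorem 3.11)

Since $\sqrt2/1.384>1.02$, Theorems 3.7 and 3.11 separate the two algorithms.

**Corollary 3.12.** *Over all stopping SSGs with $n$ MAX-positions, with no restriction on the number of other positions, the worst-case number of iterations of Algorithm 1 exceeds the worst-case expected number of iterations of Algorithm 2 by a factor $\Omega(1.02^n)$.*
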